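# Short Proofs for Partial Server Pooling in Redundancy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two providers that replicate their jobs may each place some servers in a common pool. Mete, Manjunath, Nair and Prabhu state that, under cancel-on-complete replication, full pooling is the only Pareto-optimal configuration for mean response time. We derive this by summing one balance equation, without computing a normalizing constant or a derivative. We assume Poisson arrivals, independent exponential sizes, and that each provider is stable on its own. The proof covers FCFS replication with a common mean job size, and the associated balanced fair system with arbitrary means. For FCFS replication with unequal means, we show that the statement can fail. We also give a short derivation of the cancel-on-start Pareto-frontier for the waiting probability, with one server per provider and a common mean job size.

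## I. Introduction

When service providers cannot compensate one another, they will share servers only if each gains from doing so. Take two providers with one unit-rate server each, exponential jobs of unit mean, and loads 0.2 and 0.8. If they merge under *cancel-on-start* (c.o.s.) replication, the first provider's waiting probability rises from 0.2 to 1/3. If they merge under *cancel-on-complete* (c.o.c.) replication, their mean response times fall from 1.25 and 5 to the common value 1. Could either provider do better still under c.o.c. if only some servers were pooled?

The main result of Mete et al. [1, Theorem 1] says no: full pooling is the only Pareto-optimal configuration. Their proof passes to a balanced fair system, evaluates its normalizing constant, and differentiates it to obtain the mean response times. It then establishes three monotonicity properties of the resulting expressions. The theorem can also be read off a formula of Bonald, Comte and Mathieu [2, Theorem 2], which is proved by deriving and differentiating a recursion for the normalizing constant.

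Both routes start from the same balance equation. We replace everything after that equation by one step: sum it over the states in which a provider has at least $n$ jobs, and bound the number of busy servers by the total number of servers. This shows that full pooling minimizes every tail probability of each provider's number of jobs. We include the short classical proof of the balance equation, so the argument is self-contained.

One hypothesis needs care. The model of [1] lets the providers have different mean job sizes, but its passage from FCFS replication to balanced fairness requires equal means. We prove the theorem for the balanced fair system analysed in [1] with arbitrary means, and for FCFS replication with equal means. For FCFS replication with unequal means, it is false in general.

Section II describes the model. Section III proves the main theorem and gives the counterexample. Section IV treats the c.o.s. theorem of [1]. Section V covers the single server setting and related work.

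## II. System Model

Provider $P_i$, $i=1,2$, owns $N_i\ge1$ servers of unit rate. Its jobs arrive as a Poisson process of rate $\lambda_i>0$ and have exponential sizes of mean $1/\nu_i$. All arrival processes and sizes are independent. We assume that the load $\rho_i=\lambda_i/\nu_i$ satisfies $\rho_i<N_i$. We write $N=N_1+N_2$ and $\rho=\rho_1+\rho_2$, and $-i$ denotes the provider other than $i$.

### A. Partial sharing policy

In configuration $k=(k_1,k_2)$, with $k_i\in\{0,\dots,N_i\}$, provider $P_i$ makes $k_i$ of its servers available to both providers. A job of $P_i$ therefore has $N_i+k_{-i}$ eligible servers. It sends a replica to each of them, and every server works in FCFS order. Under c.o.c., the replicas have independent sizes and the job leaves when one of them finishes. Under c.o.s., the other replicas are removed as soon as one starts.

We denote the stationary mean response time of $P_i$ by $D_i(k)$ and its stationary waiting probability by $C_i(k)$.

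### B. Pareto-frontier

Let $B$ be either metric. Configuration $l$ *dominates* $k$ if $B_i(l)\le B_i(k)$ for both $i$, with at least one strict inequality. As in [1], $k$ is *Pareto-optimal* if

1. $B_i(k)<B_i(0,0)$ for both $i$, and
2. no configuration dominates $k$.

The set of Pareto-optimal configurations is the *Pareto-frontier* $\mathcal P$.

## III. Partial Pooling via Cancel-on-Complete Replication

We first state the balance equation, then sum it, and then read off the Pareto-frontier.

### A. Performance characterization

Let $x=(x_1,x_2)$ count the jobs of the two providers, and let $e_1,e_2$ be the unit vectors. Functions of $x$ are taken to be zero outside $\mathbb Z_+^2$. The number of busy servers under c.o.c. is

$$
c(x)=\begin{cases}
0, & x=0,\\
N_i+k_{-i}, & x_i>0,\ x_{-i}=0,\\
N, & x_1>0,\ x_2>0.
\end{cases}
$$

We treat the two systems of [1, Section III-A] together.

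**System $\mathcal S1$** is the FCFS c.o.c. system, with $\nu_1=\nu_2$.

**System $\mathcal S2$** is the balanced fair system, with arbitrary $\nu_1,\nu_2$. In state $x$, it serves $P_i$ at rate $r_i(x)=\Phi(x-e_i)/\Phi(x)$, where

$$
\Phi(0)=1,\qquad c(x)\Phi(x)=\Phi(x-e_1)+\Phi(x-e_2)\quad(x\ne0).
$$

This is the balanced fair allocation for the rate region $r_i\le N_i+k_{-i}$, $r_1+r_2\le N$; see [2, Section 2.2].

Let $X=(X_1,X_2)$ be the stationary vector of job counts and $\pi$ its distribution.

**Lemma 1.** *Both $\mathcal S1$ and $\mathcal S2$ are positive recurrent. In each, $\pi$ is positive on $\mathbb Z_+^2$, has finite means, and satisfies*

$$
c(x)\,\pi(x)=\rho_1\,\pi(x-e_1)+\rho_2\,\pi(x-e_2). \tag{1}
$$

This lemma is known [2]–[5], and Appendix A proves it. The next lemma is the only further calculation we need.

**Lemma 2.** *Let $\theta_i=\rho_i/(N-\rho_{-i})$. In $\mathcal S1$ and $\mathcal S2$, for every $n\ge1$,*

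$$
\Pr(X_i\ge n)\ \ge\ \theta_i^{\,n}.
$$

*Equality holds if $k_{-i}=N_{-i}$, and the inequality is strict otherwise.*

*Proof.* Put $t_n=\Pr(X_i\ge n)$. Summing (1) over the states with $x_i\ge n$ gives

$$
\rho_i\,t_{n-1}+\rho_{-i}\,t_n=\sum_{x:\,x_i\ge n}c(x)\pi(x)\ \le\ N\,t_n ,
$$

that is, $t_n\ge\theta_i t_{n-1}$. If $k_{-i}=N_{-i}$, then $c(x)=N$ throughout the sum, so equality holds. Otherwise $c(ne_i)<N$ and $\pi(ne_i)>0$, so the inequality is strict. Iterate from $t_0=1$. ∎

### B. Pareto-optimal sharing configurations

**Theorem 1.** *Let $0<\rho_i<N_i$ for $i=1,2$. Consider either FCFS c.o.c. replication with $\nu_1=\nu_2$, or balanced fairness with arbitrary $\nu_1,\nu_2$. Then full pooling, $k=(N_1,N_2)$, is the only Pareto-optimal configuration for mean response time.*

*Proof.* Since $\rho<N$, we have $\theta_i<1$. Little's law and Lemma 2 give

$$
D_i(k)=\frac1{\lambda_i}\sum_{n\ge1}\Pr(X_i\ge n)\ \ge\ \frac{\theta_i}{\lambda_i(1-\theta_i)}=\frac1{\nu_i(N-\rho)},
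$$

with equality exactly when $k_{-i}=N_{-i}$. Full pooling attains this bound for both providers, while every other configuration exceeds it for at least one. Hence full pooling dominates every other configuration and is dominated by none. Finally, $(0,0)$ exceeds the bound for both providers, so both gain strictly from full pooling. ∎

**Remark 1.** Under the same assumptions, Theorem 1 holds for any finite number of providers, at least two, that contribute to one common pool. Appendix A applies unchanged, with one term per provider in (1). In Lemma 2, read $\rho_{-i}$ as the total load of the other providers. Equality then holds exactly when all of them share all their servers.

### C. A numerical counterexample for unequal means

The hypothesis $\nu_1=\nu_2$ cannot be dropped for FCFS replication. Take

$$
N_1=N_2=1,\qquad (\lambda_1,\nu_1)=(1/2,\,1),\qquad (\lambda_2,\nu_2)=(1/20,\,1/10),
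$$

so that $\rho_1=\rho_2=1/2$. On its own, $P_1$ is an M/M/1 queue with $D_1(0,0)=2$.

Under full pooling, both servers always work on the oldest job. The system is thus an FCFS M/G/1 queue of utilization $1/2$, in which a job of $P_i$ has an exponential service time of rate $2\nu_i$. The Pollaczek–Khinchine formula gives

$$
D_1(1,1)=\frac1{2\nu_1}+\frac{\sum_i 2\lambda_i/(2\nu_i)^2}{2(1-1/2)}=\frac12+\frac14+\frac52=\frac{13}4>2 .
$$

Full pooling harms $P_1$, so it is not Pareto-optimal.

## IV. Partial Pooling via Cancel-on-Start Replication

Counting busy servers also gives a short proof of [1, Theorem 3]. As in that theorem, we take $N_1=N_2=1$ and $\nu_1=\nu_2$, and the metric is the waiting probability. Time-sharing extends the configurations to $[0,1]^2$, so that $C_i(k)$ is the bilinear interpolation of its four corner values.

A job that finds two idle eligible servers must choose between them. In [1], the probabilities of this choice are tuned to produce a product form. We allow any fixed probabilities.

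**Theorem 2.** *Consider c.o.s. replication with $N_1=N_2=1$, $\nu_1=\nu_2$ and $0<\rho_i<1$. The Pareto-frontier $\mathcal P\subset[0,1]^2$ for the waiting probability is non-empty. Up to exchanging the providers, it has one of the following forms.*

1. *If $C_i(1,1)<C_i(0,0)$ for both $i$, there are unique $\hat x_1,\hat x_2\in(0,1)$ with $C_2(\hat x_1,1)=C_2(0,0)$ and $C_1(1,\hat x_2)=C_1(0,0)$, and*
$$
\mathcal P=\{(x,1):\hat x_1<x\le1\}\cup\{(1,x):\hat x_2<x\le1\}.
$$

2. *If $C_2(1,1)\ge C_2(0,0)$, there are unique $0<\underline x_2<\bar x_2\le1$ with $C_1(1,\underline x_2)=C_1(0,0)$ and $C_2(1,\bar x_2)=C_2(0,0)$, and*
$$
\mathcal P=\{(1,x):\underline x_2<x<\bar x_2\}.
$$

The proof, in Appendix B, needs neither explicit stationary probabilities nor the Jacobian computation of [1].

## V. Discussions

### A. Single server setting

Suppose the providers merge servers of real speeds $\mu_i>\rho_i$ and choose real $k_i\in[0,\mu_i]$. Capacity is divided as in $\mathcal S2$, with $\mu_i$ in place of $N_i$, and each provider serves its own queue in FCFS order. We recover [1, Theorem 4].

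**Theorem 3.** *In this balanced fair single server system, with arbitrary $\nu_1,\nu_2$, the configuration $(\mu_1,\mu_2)$ is the only Pareto-optimal one, both for mean response time and for waiting probability.*

*Proof.* Our treatment of $\mathcal S2$ never uses that $N_i$ or $k_i$ is an integer, so the proof of Theorem 1 covers mean response time. Since $r_i(x)>0$ whenever $x_i>0$, a job waits exactly when it finds its own queue non-empty. Poisson arrivals see time averages, so $C_i=\Pr(X_i\ge1)$. By Lemma 2, $C_i\ge\theta_i$, with equality exactly when $k_{-i}=\mu_{-i}$. Conclude as in Theorem 1. ∎

### B. Related work

The model and the three theorems come from [1]. This paper contributes the shorter proofs, their modest extensions, and the correction concerning unequal means.

Lemma 1 belongs to the theory of order independent queues of Berezner, Kriel and Krzesinski [3]. Gardner et al. [4] obtained the product form for redundancy systems, and Bonald and Comte [5] connected it to balanced fairness. The induction on words in Appendix A is the standard one, as presented in [6, Theorem 3.3].

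The closest result to Lemma 2 is [2, Theorem 2]. It expresses the mean number of jobs of a class as its fully pooled value plus non-negative terms, one for each ineligible server. It therefore implies our bound on $D_i$, including the equality case. Lemma 2 compares whole distributions, and it avoids the reduced systems and the differentiation used in [2].

It is also known that a class eligible for every server has the response time of the fully pooled queue [4], [6]. Bounds on mean delay from linear capacity constraints appear in the balanced fairness literature [7], [8]. Our use of $c(x)\le N$ is in their spirit, and we do not claim that idea as new.

Appendix B follows the plan that Nandigam et al. [9] used for loss systems: show that sharing hurts the sharer but lowers an aggregate metric. We supply a suitable aggregate for the c.o.s. queue, namely $C_1+C_2$, and a counting proof of its monotonicity.

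### C. Future work

We do not settle the conjecture of [1] on c.o.s. replication with several servers per provider. It would also be useful to determine the Pareto-frontier of FCFS c.o.c. replication with unequal means.

## Appendix A: Proof of Lemma 1

The weights $m(x)=\Phi(x)\rho_1^{x_1}\rho_2^{x_2}$ are positive and satisfy (1). Since $c(x)\ge\sum_{i:x_i>0}N_i$, induction on $x_1+x_2$ gives $\Phi(x)\le N_1^{-x_1}N_2^{-x_2}$. Hence $m$ has finite mass and finite first moments. Both systems are irreducible Markov chains with bounded rates. It therefore suffices to find, for each, an invariant measure that gives weight $m(x)$ to the job counts $x$.

For $\mathcal S2$, the measure $m$ itself satisfies detailed balance: $\lambda_i m(x-e_i)=\nu_i r_i(x)m(x)$.

For $\mathcal S1$, scale time so that $\nu_1=\nu_2=1$. The state is the word $w$ that lists the providers of the jobs present, oldest first. Write $c(w)$ for $c$ evaluated at the letter counts of $w$. Each server works on its oldest eligible job, so in state $uiv$ the displayed job $i$ leaves at rate $c(ui)-c(u)$. Define

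$$
q(\emptyset)=1,\qquad c(wi)\,q(wi)=\rho_i\,q(w). \tag{2}
$$

By (2), the flow out of each state through departures equals the flow into it through arrivals. It remains to match the flow $\rho_iq(w)$ out of $w$ through arrivals of $P_i$ with the flow into $w$ through departures of $P_i$, which is

$$
F_i(w)=\sum_{uv=w}q(uiv)\,\bigl(c(ui)-c(u)\bigr).
$$

Clearly $F_i(\emptyset)=\rho_i$. For $w=w'j$, induction on length and (2) give $\rho_jF_i(w')=\rho_i\,c(w)q(w)$. Separating the term $v=\emptyset$,

$$
F_i(w)=\frac{\rho_jF_i(w')}{c(wi)}+\frac{\rho_iq(w)}{c(wi)}\bigl(c(wi)-c(w)\bigr)=\rho_i\,q(w).
$$

Thus $q$ is invariant. Grouping words by their last letter in (2) shows that the total weight of the words with counts $x$ satisfies (1). This weight is 1 at $x=0$, so it equals $m(x)$ for all $x$. ∎

## Appendix B: Proof of Theorem 2

Scale time so that $\nu_1=\nu_2=1$. With the assignment probabilities used in [1], the four corner systems are positive recurrent when $\rho_1,\rho_2<1$ [10], [11]. These probabilities affect only transitions out of the empty state, so positive recurrence holds for every choice of them.

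**Lemma 3.** *Under the assumptions of Theorem 2, let $T=C_1+C_2$. On $[0,1]^2$, $C_i$ is strictly increasing in $k_i$, while $T$ and $C_{-i}$ are strictly decreasing in $k_i$.*

*Proof.* The claim for $C_{-i}=T-C_i$ follows from the other two. By bilinearity and symmetry, it suffices to show

$$
C_1(0,0)<C_1(1,0),\qquad C_2(1,0)<C_2(1,1),\qquad T(0,0)>T(1,0)>T(1,1).
$$

In configuration $(1,0)$, server 1 is shared and server 2 serves only $P_2$. Let $z$, $s$ and $b$ be the probabilities that zero, one and two servers are busy. Let $p$ be the probability that exactly one job is present. Starred letters denote the same quantities in configuration $(1,1)$.

In both configurations, normalization, conservation of jobs, and balance at the empty state give

$$
z+s+b=1,\qquad s+2b=\rho,\qquad p=\rho z .
$$

Hence $b=z+\rho-1$ and $s-p=2-\rho-(2+\rho)z$. Now $s-p$ is the probability that a job is waiting while a server is idle. This is positive in $(1,0)$ and zero in $(1,1)$. Therefore $z<z^*$, and so $b<b^*$ and $p<p^*$. In particular,

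$$
C_2(1,0)=b<b^*=C_2(1,1).
$$

Let $a>0$ be the probability that only server 2 is busy in $(1,0)$. No job is waiting in that event, since server 1 accepts every job, so $a\le p<p^*$. Server 1 serves all jobs of $P_1$, and also every job of $P_2$ that finds only server 2 busy. Thus

$$
C_1(1,0)=\Pr(\text{server 1 busy})\ge\rho_1+\rho_2a>\rho_1=C_1(0,0).
$$

Finally,

$$
T(0,0)=\rho,\qquad T(1,0)=(s+b-a)+b=\rho-a,\qquad T(1,1)=2b^*=\rho-p^*,
$$

and $0<a<p^*$ completes the proof. ∎

Let $\Gamma$ be the boundary path from $(0,1)$ through $(1,1)$ to $(1,0)$. By Lemma 3, $C_1$ strictly increases and $C_2$ strictly decreases along $\Gamma$. So no point of $\Gamma$ dominates another.

If $k\notin\Gamma$, then $C_1(k_1,1)<C_1(k)<C_1(1,k_2)$. By continuity, some $l\in\Gamma$ strictly between $(k_1,1)$ and $(1,k_2)$ has $C_1(l)=C_1(k)$. Since $l\ge k$ coordinatewise and $l\ne k$, we have $T(l)<T(k)$, and hence $C_2(l)<C_2(k)$. Every point outside $\Gamma$ is thus dominated by a point of $\Gamma$. By transitivity, $\Gamma$ is exactly the set of undominated configurations.

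Taking $k=(0,0)$ gives a unique $\alpha\in\Gamma$ with $C_1(\alpha)=C_1(0,0)$. It is not an endpoint of $\Gamma$, and $C_2(\alpha)<C_2(0,0)$. By symmetry there is a unique $\beta\in\Gamma$, also not an endpoint, with $C_2(\beta)=C_2(0,0)$. Since $C_2(\alpha)<C_2(\beta)$, the point $\beta$ strictly precedes $\alpha$.

Along $\Gamma$, provider $P_1$ gains strictly at exactly the points before $\alpha$, and $P_2$ at exactly the points after $\beta$. Hence $\mathcal P$ is the non-empty open arc from $\beta$ to $\alpha$. In Case 1, the corner $(1,1)$ lies in this arc, so $\beta=(\hat x_1,1)$ and $\alpha=(1,\hat x_2)$. In Case 2, $\beta$ lies at or after $(1,1)$, so $\beta=(1,\bar x_2)$ and $\alpha=(1,\underline x_2)$. ∎
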